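# Exact recovery of convex growth in Poisson birth–and–growth processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aletti, Bongiorno and Capasso estimate the growth set of a birth–and–growth process by Minkowski subtraction of two consecutive pictures, and they prove consistency. We study the probability that their estimators equal the growth set exactly. Nucleation is homogeneous Poisson, the growth is a fixed convex body $G\subset\mathbb R^d$, $d\ge2$, and the window has a fixed convex shape. The pictures are taken after $n\to\infty$ steps, when the uncovered volume fraction $e^{-L}$ tends to zero. For every $G$ we find the critical window size up to a factor of order $\log L$. Polytopes are the only bodies recovered in windows of the order at which uncovered points first appear. If a Minkowski–type dimension $s$ of the curved part of $\partial G$ exists and is positive, the threshold is sharp: the window must contain $s\log L$ exposed tangent points on average. For strictly convex $G$ and $\log L=o(n)$, we obtain a Gumbel law with an explicit constant, without smoothness assumptions.

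## Introduction

In a birth–and–growth process, crystals appear at random places and expand until they fill the space. Aletti, Bongiorno and Capasso [2, 3] describe this evolution by the recursion $\Theta_n=(\Theta_{n-1}+G)\cup B_n$, where $B_n$ is the nucleation and $G$ the growth. In [2] they construct two estimators of $G$ from the pictures of $\Theta_{n-1}$ and $\Theta_n$ in a window $W$. They show that both converge to the maximal growth as $W$ expands.

For Poisson nucleation more is true. One isolated newborn crystal displays $G$ entirely, so the estimators are *equal* to $G$ in large windows. Late in the process, however, isolated crystals are extremely rare, and only tiny pieces of crystal boundary remain visible. How large must the window be for these pieces to give back $G$ exactly, and how does the answer depend on the shape of $G$?

The closest results we know concern the uncovered set itself. Hall [7] and Janson [8] obtained limit laws for the coverage of a region by a dense Boolean model. The shape of the last holes is studied in [7, 12, 4], and the time at which a Johnson–Mehl process covers its window in [5, 16]. Marynych and Molchanov [10] prove a limit theorem for the Minkowski difference of a convex body and a sample from it. These works do not address whether the walls of the holes determine the grain. To our knowledge, the exact recovery problem has not been considered.

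This paper treats it for a fixed convex body $G\subset\mathbb R^d$, homogeneous Poisson nucleation of intensity $\lambda$, and windows of a fixed convex shape. Let $e^{-L}$ be the uncovered fraction at time $n$, and let $n,L\to\infty$. The natural measure of the window is $\mu=\lambda ne^{-L}|W|$, the mean number of exposed tangent points in a given direction (cf. [13]). We prove the following.

- For every $G$, the critical value of $\mu$ is determined, up to a factor of order $\log L$, by the smallest face of $G$ at a regular boundary point (Theorem 4.2).
- Uncovered points appear when $\mu$ is of order $L^{1-d}$. Polytopes, and no other convex bodies, are recovered with non–vanishing probability at this order (Theorem 4.3).
- If a certain Minkowski–type dimension $s$ of the curved part of $\partial G$ exists and is positive, there is a sharp threshold at $\mu=s\log L$ (Theorem 4.4).
- If $G$ is strictly convex and $\log L=o(n)$, there is a Gumbel law around $\mu=(d-1)(\log L+\log\log L)$ (Theorem 5.2). For centrally symmetric $G$, its constant is expressed by the volume of the projection body.

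For fixed $\lambda$, the critical mean uncovered volume $e^{-L}|W|$ is thus of order $n^{-d^2}$ for a polytope. It is asymptotic to $(d^2-1)(\log n)/(\lambda n)$ for every strictly convex body. All statements concern the estimators of [2]; we claim no lower bounds for other procedures.

The proofs carry the visible boundary pieces back to $\partial G$, where they must meet every face. Janson's theorem does not apply to these pieces: they are dependent, and their law varies along a possibly non–smooth surface. For the limit law we use Pickands' double sum method [17] and the harmonic mean formula for clumps [1].

Section 1 collects the tools. Section 2 presents the process and the estimators. Section 3 reduces exact recovery to a problem on $\partial G$. The thresholds are proved in Section 4 and the limit law in Section 5.

## 1 Preliminary results

Throughout, $d\ge2$ and $m=d-1$. We write $|A|$ for Lebesgue measure, $\#A$ for cardinality, $B(x,r)$ for a closed ball and $\operatorname{pos}$ for the positive hull. The letters $c,C$ denote positive constants, which may change from line to line and do not depend on $n$. "With high probability" means with probability tending to one. For the Mecke formula see [9].

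Let $G$ be a convex body, that is, a compact convex set with interior points. Its surface area measure $S$ satisfies $\int u\,S(du)=0$, and its support spans $\mathbb R^d$. A boundary point is *regular* if it has only one supporting hyperplane. Almost every boundary point is regular (see [18]). Integration along lines parallel to $y$ gives
$$c\min(\|y\|,1)\le |G\setminus(G+y)|\le C\|y\|. \tag{1}$$
Aleksandrov's variational lemma [18, Lemma 7.5.3] gives, for a finite set $T\ni0$ and $\varepsilon\downarrow0$,
$$|\{y\in G:\ y+\varepsilon T\not\subseteq G\}|=\varepsilon\int\max_{t\in T}\langle t,u\rangle\,S(du)+o(\varepsilon). \tag{2}$$

Let $N_\varepsilon(A)$ be the least positive number of balls of radius $\varepsilon$ that cover $A$. A maximal $\varepsilon$–separated subset of a non–empty $A$ has between $N_\varepsilon(A)$ and $CN_\varepsilon(A)$ points. Moreover $N_\varepsilon(\partial G)$ is of order $\varepsilon^{-m}$, and
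$$N_{\varepsilon/t}(A)\le Ct^dN_\varepsilon(A),\qquad t\ge1. \tag{3}$$

Harris' inequality states that two increasing, or two decreasing, functions of independent random variables have non–negative covariance (see [6]). The following consequence is of a well known type (cf. [14]).

**Proposition 1.1.** *Let $I_z$ be finitely many $\{0,1\}$–valued decreasing functions of the same independent variables. Divide the indices into classes $D$, and put $U_D=\sum_{z\in D}I_z$. Then*
$$\Big|\mathbb P(U_D=0\text{ for all }D)-\prod_D\mathbb P(U_D=0)\Big|\le\sum_{z,z'\text{ in different classes}}\operatorname{Cov}(I_z,I_{z'}).$$

**Proof.** Let $U,U'$ be sums over disjoint sets of indices. Both terms in $U=\mathbf 1\{U>0\}+(U-1)_+$ are decreasing functions, and likewise for $U'$. By Harris' inequality,
$$0\le \mathbb P(U=U'=0)-\mathbb P(U=0)\mathbb P(U'=0)\le\operatorname{Cov}(U,U').$$
Now split off one class at a time. ∎

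Let $\sigma$ be a finite measure on $\mathbb R^m$ with $\int v\,\sigma(dv)=0$, whose support is bounded and spans $\mathbb R^m$. Let $\{(s_i,v_i)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^m$ with intensity $ds\,\sigma(dv)$. Its *zero cell*
$$Z=\{t:\ \langle t,v_i\rangle\le s_i\text{ for all }i\}$$
is almost surely a polytope with $0$ in its interior. For finite $T\ni0$,
$$\mathbb P(T\subseteq Z)=\exp\Big(-\int\max_{t\in T}\langle t,v\rangle\,\sigma(dv)\Big). \tag{4}$$
Define
$$H(\sigma)=\mathbb E\frac1{|Z|},\qquad H_\eta(\sigma)=\eta^{-m}\,\mathbb E\frac1{\#(Z\cap\eta\mathbb Z^m)}.$$
Integrals of the following kind go back to Janson's covering constant [8]. We include a proof because $\sigma$ need not be symmetric.

**Proposition 1.2.** *For almost every $e\in\mathbb R^m$,*
$$H(\sigma)=\frac1{m!}\int|\det(v_1,\dots,v_m)|\,\mathbf 1\{e\in\operatorname{pos}(v_1,\dots,v_m)\}\,d\sigma^m. \tag{5}$$
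*Moreover $H_\eta(\sigma)\le H(\sigma)$, and $H_\eta(\sigma)\to H(\sigma)$ as $\eta\downarrow0$.*

**Proof.** Since $\sigma$ is centred, the right side of (4) is unchanged when $T$ is translated. The probabilities of containing finite sets determine the law of a random convex body. Hence, for measurable $f\ge0$,
$$\mathbb E[f(Z-t)\mathbf 1\{t\in Z\}]=\mathbb E[f(Z)\mathbf 1\{-t\in Z\}]. \tag{6}$$

For almost every $e$, almost surely $e$ is not in the span of $m-1$ of the $v_i$. Almost surely, no $m+1$ of the hyperplanes $\langle\cdot,v_i\rangle=s_i$ meet. Consequently, exactly one set of $m$ hyperplanes has $e$ in the positive hull of its normals and meets in a point $w\in Z$. This point is the maximizer of $\langle e,\cdot\rangle$ on $Z$.

Put $P_v=\{t:\langle t,v_i\rangle\le0,\ i\le m\}$. The Mecke formula and the substitution $s_i=\langle w,v_i\rangle$ express $H(\sigma)$ as the integral in (5) with the additional factor
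$$\int_{-P_v}\mathbb E\frac{\mathbf 1\{w\in Z\}}{|(Z-w)\cap P_v|}\,dw=\int_{-P_v}\mathbb E\frac{\mathbf 1\{-w\in Z\}}{|Z\cap P_v|}\,dw=1.$$
Here we used (6). This proves (5).

Next, insert $1=|Z|^{-1}\int_Zdt$ into the definition of $H_\eta$ and apply (6). We obtain
$$\eta^mH_\eta(\sigma)=\mathbb E\,\frac1{|Z|}\int_Z\frac{dt}{\#(Z\cap(t+\eta\mathbb Z^m))}
=\mathbb E\,\frac{|\{t\in[0,\eta)^m:\ Z\cap(t+\eta\mathbb Z^m)\ne\emptyset\}|}{|Z|}.$$
The last numerator is at most $\eta^m$, with equality once $\eta$ is small. Dominated convergence completes the proof. ∎

## 2 A Poisson birth–and–growth process

Let $\Theta_0=B_0$ and $\Theta_n=(\Theta_{n-1}+G)\cup B_n$. We make the following assumptions.

**(A-1)** $G$ is a fixed convex body with $0\in\operatorname{Int}G$, and $K$ is a fixed compact set with $G\subset\operatorname{Int}K$.

**(A-2)** $B_0,B_1,\dots$ are independent stationary Poisson point processes of intensity $\lambda$.

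The set $K$ is the a priori bound on the growth used in [2]. The two pictures are
$$X=\Theta_{n-1}=\bigcup_{k=1}^n\big(B_{n-k}+(k-1)G\big),\qquad Y=\Theta_n=B_n\cup\bigcup_{k=1}^n(B_{n-k}+kG).$$
With $W\ominus\check K=\{x:x+K\subseteq W\}$, the estimators of [2] are
$$\begin{aligned}
\widehat G^1_W&=\{g\in K:\ g+(X\cap(W\ominus\check K))\subseteq Y\cap W\},\\
\widehat G^2_W&=\big\{g\in K:\ g+(X\cap W)\subseteq (Y\cap W)\cup\overline{((X\cap W)+K)\setminus W}\big\}.
\end{aligned}$$
We write $\widehat G$ for either of them. Fix $R\ge1$ with $K\cup2G\subseteq B(0,R)$. Only two properties of $\widehat G$ will be used.

**(E1)** If $g\in K$ and $(g+X)\cap W\subseteq Y$, then $g\in\widehat G$. In particular $G\subseteq\widehat G$.

**(E2)** If some $y\in(g+X)\setminus Y$ satisfies $B(y,2R)\subseteq W$, then $g\notin\widehat G$.

The first is immediate. For the second, note that $y\in\operatorname{Int}W$, and that $y-g+K\subseteq W$ when $g\in K$.

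**Proposition 2.1.** *Fix $n\ge1$ and $\lambda$. Almost surely, $\widehat G=G$ for every window containing a sufficiently large ball about the origin.*

**Proof.** Consider the nuclei $x\in B_{n-1}$ for which $x+K$ meets no constituent of $Y$ other than $x+G$. They have positive intensity, so by ergodicity one exists. For $g\in K\setminus G$, apply (E2) to $y=x+g$. ∎

Now put
$$L=\lambda|G|\sum_{k=1}^nk^d,\qquad q=\mathbb P(0\notin Y)=e^{-L},\qquad \mu=\lambda nq|W|.$$
For any $p\in\partial G$, $\mu$ is the mean number of crystals $x+kG$, $k\ge1$, whose point $x+kp$ lies in $W$ and in no other crystal. The rest of the paper assumes (A-1), (A-2) and the following.

**(A-3)** $n\to\infty$. The intensity $\lambda$ and the window $W$ may depend on $n$, subject to $L\to\infty$. The windows are homothetic to a fixed convex body.

Property (E2) remains true if the window in its statement is replaced by a smaller one. Property (E1) remains true if it is replaced by a larger one. We may therefore shrink the window when proving $\widehat G=G$, and enlarge it when proving $\widehat G\ne G$. In this way all the theorems below reduce to the range
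$$\gamma^{-d}\le\mu\le(\log\gamma)^2,\qquad\text{where }\ \gamma=\lambda n^{d+1}\sim\frac{(d+1)L}{|G|}. \tag{7}$$
We assume (7) in the auxiliary propositions and in the proofs.

Divide all lengths by $n$, and put $V=W/n$. The crystals become the sets $x+rG$, where $(x,r)$ runs through a Poisson process of intensity $\gamma\,dx\,\rho(dr)$. Here $\rho$ is uniform on $\{1/n,2/n,\dots,1\}$, and $\mu=\gamma q|V|$.

For $|a|\le1/\gamma$, let $\Xi_a$ be the union of the modified crystals $x+(r+a)G$, omitting those with $r+a<0$. Then
$$q_a:=\mathbb P(0\notin\Xi_a)=q\,e^{O(\gamma|a|)}.$$
Applying (1) to the crystals with $r\ge1/2$, we get
$$\mathbb P(y\notin\Xi_a,\ y'\notin\Xi_a)\le q_a\,e^{-c\gamma\min(\|y-y'\|,1)}. \tag{8}$$
If $y\in\Xi_{-1/\gamma}$, then $y+\gamma^{-1}\operatorname{Int}G\subseteq\operatorname{Int}\Xi_0$. So if $A$ is a union of $j$ unit cubes, a union bound gives
$$\mathbb P(A\not\subseteq\operatorname{Int}\Xi_0)\le Cj\gamma^dq. \tag{9}$$

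## 3 The points of $\partial G$ seen in the window

Take a cubic array of cubes of side $\ell=\gamma^d$, separated by gaps of width $5R$. Those at distance at least $5R$ from the complement of $V$ are the *blocks* $Q_1,\dots,Q_M$. By (7), $|V|$ is exponentially large in $\gamma$. Hence $M\ge e^{c\gamma}$ and $M\ell^d=|V|(1+O(1/\ell))$.

**Definition 3.1.** Let $|a|\le1/\gamma$ and $0\le b\le1/2$. A crystal $(x,r)$ *sees* $p\in\partial G$, with parameters $(a,b)$, if $x$ lies in a block, $r\ge b$, and $x+rp$ belongs to none of the other modified crystals $x'+(r'+a)G$. A point is *seen* if some crystal sees it.

For $p\in\partial G$, let
$$F(p)=\{p'\in G:\ [p,p']\subseteq\partial G\},\qquad F'(p)=\beta p+(1-\beta)F(p)\subseteq F(p).$$
Here $\beta\in(0,1/2]$ is a fixed number, whose value matters only in Theorem 4.3. If $p$ is regular, $F(p)$ is the face cut out by the supporting hyperplane at $p$.

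Fix $k_0$ and $c_0>0$ with $K\subseteq\beta k_0G$ and $B(0,c_0)\subset\operatorname{Int}G$. Call $p\in\partial G$ *settled* if $tp\notin\widehat G$ for all $t>1$. Thus $\widehat G=G$ if and only if every boundary point is settled.

**Proposition 3.2.**

(1) *Let $a\ge0$ and $b\ge k_0/n$. If some point of $F'(p)$ is within distance $c_0a$ of a seen point, then $p$ is settled.*

(2) *Let $a<0$ and $b=0$. Outside an event of probability $o(1)$, the following holds. If, for some $p$, every point of $F(p)$ is within distance $c_0|a|$ of an unseen point, then $\widehat G\ne G$.*

**Proof.** (1) Let $p^*=\beta p+(1-\beta)p'$, with $p'\in F(p)$, be within $c_0a$ of a point seen by $(x,r)$. Write $r=k/n$. By the choice of $c_0$, the point $x+rp^*$ lies in no other crystal.

Let $g=tp\in K$ with $t>1$, so that $t\le\beta k$. For small $s\in(0,t-1)$, put $y=nx+kp^*+sp$. Some supporting hyperplane of $G$ contains both $p$ and $p^*$, so $y\notin nx+kG$. The remaining constituents of $Y$ are closed and locally finite, so $y\notin Y$ if $s$ is small. On the other hand,
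$$y-g-nx=(\beta k+s-t)\,p+(1-\beta)k\,p'\in(k-1)G,$$
because the coefficients are non–negative and their sum is at most $k-1$. Thus $y\in g+X$. Since $x$ lies in a block, $B(y,2R)\subseteq W$, and (E2) applies.

(2) The crystals that meet $V$ and have their nuclei outside the blocks lie in a deterministic union of $O(|V|/\ell)$ unit cubes. By (9), they are all contained in $\operatorname{Int}\Xi_0$, except with probability $O(\mu/\gamma)=o(1)$. For the crystals with nuclei in the blocks, the hypothesis gives $x+rF(p)\subseteq\operatorname{Int}\Xi_0$.

A point of $p+X$ has the form $n(x+rp'')$, where $r=k/n$ and $p''=(p+(k-1)p')/k$ with $p'\in G$. Either $p''\in\operatorname{Int}G$ or $p''\in F(p)$. It follows that $(p+X)\cap W\subseteq\operatorname{Int}Y$. In other words, $p$ is outside the closed set $(W\setminus\operatorname{Int}Y)-X$. Since $p\in\operatorname{Int}K$, (E1) shows that $\widehat G$ contains a neighbourhood of $p$. ∎

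For fixed $(a,b)$ and finite $T\subset\partial G$, define
$$\nu(T)=M\,\mathbb P(\text{a crystal with nucleus in }Q_1\text{ sees a point of }T).$$
We write $\nu(p)$ for $\nu(\{p\})$, and $\kappa(p,p')=\nu(p)+\nu(p')-\nu(\{p,p'\})$. Put also
$$\mu_*=\gamma M\ell^dq_a\,\rho([b,1])=\mu\,\rho([b,1])\,e^{O(\gamma|a|)}(1+O(1/\ell)). \tag{10}$$

**Proposition 3.3.** *Uniformly in $(a,b)$ and in the points involved,*
$$\nu(T)=\gamma M\ell^d\int_{[b,1]}\mathbb P(rT\not\subseteq\Xi_a)\,\rho(dr)+O\big((\#T)^2\mu\gamma^{-m}\big). \tag{11}$$
*In particular $\nu(p)=\mu_*+O(\mu\gamma^{-m})$. Moreover,*
$$\kappa(p,p')\le\frac{C\mu}{\gamma\|p-p'\|},\qquad \nu(\{p,p'\})\ge\mu_*+c\mu\min(\gamma\|p-p'\|,1)-o(1). \tag{12}$$
*If $b=1/2$ and $T$ is $1/\gamma$–separated, then*
$$\nu(T)\ge c\mu\,\#T. \tag{13}$$

**Proof.** Let $U$ count the crystals with nucleus in $Q_1$ that see a point of $T$. Then $0\le\mathbb EU-\mathbb P(U>0)\le\mathbb E[U(U-1)]$. By the Mecke formula, $M\,\mathbb EU$ is the main term of (11). By the same formula and (8),
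$$\mathbb E[U(U-1)]\le(\#T)^2\gamma^2\ell^dq_a\big(C\gamma^{-d}+\ell^de^{-c\gamma}\big).$$
Multiplication by $M$ proves (11).

Since $\partial G$ is bounded, (8) and (11) give
$$\kappa(p,p')\le\gamma M\ell^dq_a\int_{[b,1]}e^{-c\gamma r\|p-p'\|}\rho(dr)+C\mu\gamma^{-m}. \tag{14}$$
The first bound in (12) follows from $\int e^{-tr}\rho(dr)\le1/t$ and $m\ge1$. For the second, subtract (14) from $\nu(p)+\nu(p')$, and bound the integral of $1-e^{-c\gamma r\|p-p'\|}$ from below by its part over $r\ge1/2$.

For (13), let $U'$ count the points of $T$ seen from $Q_1$. Then $M\,\mathbb EU'\ge c\mu\#T$. By (14), the separation of $T$, and $\#T\le C\gamma^m$,
$$M\,\mathbb E[U'^2]=\sum_{p,p'\in T}\kappa(p,p')\le C\mu\,\#T.$$
Now use $\mathbb P(U'>0)\ge(\mathbb EU')^2/\mathbb E[U'^2]$. ∎

**Proposition 3.4.** *Let $\Gamma\subset\partial G$ be deterministic, with $\#\Gamma\le\gamma^C$. Up to an error $o(1)$ in total variation, the set of seen points of $\Gamma$ is the union of a Poisson process of non–empty subsets of $\Gamma$. In this Poisson model,*
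$$\mathbb P(\text{no point of }T\text{ is seen})=e^{-\nu(T)},\qquad T\subseteq\Gamma. \tag{15}$$

**Proof.** The subset of $\Gamma$ seen from $Q_j$ depends only on the crystals with nuclei within $2R$ of $Q_j$. These $M$ subsets are therefore independent and identically distributed. Each is non–empty with probability $\pi=\nu(\Gamma)/M$.

Replace each of them by a Poisson($\pi$) number of independent copies conditioned to be non–empty. The Bernoulli and Poisson laws of mean $\pi$ are within total variation distance $\pi^2$. So the total error is at most $M\pi^2\le(C\mu\#\Gamma)^2/M=o(1)$. ∎

We shall compute in the Poisson model without further mention. There, the indicators of being unseen are decreasing functions of independent Poisson variables.

## 4 Thresholds for exact recovery

In this section a *simplex* is the convex hull of at most $d$ points. We first show that large flat parts of $\partial G$ are never missed.

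**Proposition 4.1.** *Take $(a,b)=(1/\gamma,1/2)$. There is a constant $C_1$ such that, with high probability, every simplex $\Delta\subseteq\partial G$ with $\mu N_{1/\gamma}(\Delta)\ge C_1\log\gamma$ contains a point within distance $c_0a$ of a seen point.*

**Proof.** By rounding their vertices, divide these simplices into at most $C\gamma^{d^2}$ families, each of Hausdorff diameter at most $c_0a$. Choose one simplex in each family, and a maximal $1/\gamma$–separated subset of it. By (13) and (15), each chosen subset is entirely unseen with probability at most $\gamma^{-cC_1}$. Take $C_1>d^2/c$ and use a union bound. ∎

The size of the smallest face at scale $\varepsilon$ is measured by
$$f(\varepsilon)=\min\{N_\varepsilon(F(p)):\ p\in\partial G\text{ regular}\}.$$

**Theorem 4.2.** *Assume (A-1)–(A-3). There is a constant $C$ such that:*

(1) $\mathbb P(\widehat G=G)\le C\mu f(1/L)+o(1)$;

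(2) *if $\mu f(1/L)\ge C\log L$, then $\mathbb P(\widehat G=G)\to1$.*

**Proof.** (1) Take $(a,b)=(-1/\gamma,0)$ and a regular point $p$ attaining $f(1/L)$. Let $T$ be a maximal $c_0/\gamma$–separated subset of $F(p)$. By (3), $\#T\le Cf(1/L)$. Hence some point of $T$ is seen with probability at most $C\mu f(1/L)$. Apply Proposition 3.2(2).

(2) Let $p\in\partial G$, and choose regular points $p_i\to p$. Let $\Delta_i$ be a simplex in $F(p_i)$ of maximal volume, relative to the affine hull of $F(p_i)$. Then $F(p_i)$ lies in a translate of $(d+1)\Delta_i$. Along a subsequence, $\Delta_i$ converges to a simplex $\Delta$, and $\Delta\subseteq F(p)$ because $\partial G$ is closed.

By (3), the simplex $\Delta'=\beta p+(1-\beta)\Delta\subseteq F'(p)$ satisfies $N_{1/\gamma}(\Delta')\ge cf(1/L)$, with $c$ independent of $p$. Propositions 4.1 and 3.2(1) show that, with high probability, all points are settled. ∎

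For polytopes the logarithm can be removed, and the resulting order characterizes them.

**Theorem 4.3.** *Assume (A-1)–(A-3), and put $\theta=\mu L^{d-1}$.*

(1) *We have $1-e^{-c\theta}-o(1)\le\mathbb P(W\not\subseteq Y)\le C\theta+o(1)$. If $W\subseteq Y$, then $\widehat G=K$.*

(2) *If $G$ is a polytope with $j$ facets, then $\mathbb P(\widehat G=G)\ge(1-e^{-c\theta})^j-o(1)$.*

(3) *If $G$ is not a polytope and $\theta$ is bounded, then $\mathbb P(\widehat G=G)\to0$.*

**Proof.** (1) The last assertion follows from (E1), and the upper bound from (9). For the lower bound take $(a,b)=(0,1/2)$, and apply (13) to a maximal $1/\gamma$–separated subset of $\partial G$. With probability at least $1-e^{-c\theta}-o(1)$, some point is seen and hence settled. Then $\widehat G\ne K$, so $W\not\subseteq Y$.

(2) In each facet $F_i$, choose a closed $m$–dimensional ball $O_i$ in the relative interior. If $\beta$ is small, then
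$$O_i\subseteq\beta p+(1-\beta)F_i\subseteq F'(p)\qquad\text{for all }p\in F_i.$$
Take $(a,b)=(0,1/2)$. One seen point in $O_i$ settles the whole of $F_i$. A maximal $1/\gamma$–separated subset $T_i$ of $O_i$ has $\nu(T_i)\ge c\theta$ by (13). The claim follows from (15) and Harris' inequality.

(3) Suppose that the faces $F(p)$ at regular points had $m$–dimensional measure bounded away from zero. There would then be finitely many of them. Their union would be closed and dense in $\partial G$, so $G$ would be a polytope. Hence these measures have infimum zero, which gives $f(\varepsilon)=o(\varepsilon^{-m})$. Apply Theorem 4.2(1). ∎

When $G$ has many small faces, the logarithm is necessary and its coefficient can be identified. Put
$$E_\varepsilon=\{p\in\partial G:\ \operatorname{diam}F(p)\le\varepsilon\}.$$
Let $\underline s$ and $\overline s$ be the lower and upper limits, as $\varepsilon\downarrow0$, of
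$$\frac{\log N_\varepsilon(E_\varepsilon)}{\log(1/\varepsilon)}.$$
They lie in $[0,d-1]$.

**Theorem 4.4.** *Assume (A-1)–(A-3), and let $\delta>0$.*

(1) *If $\mu\ge(\overline s+\delta)\log L$, then $\mathbb P(\widehat G=G)\to1$.*

(2) *If $\delta<\underline s$ and $\mu\le(\underline s-\delta)\log L$, then $\mathbb P(\widehat G=G)\to0$.*

**Proof.** In both parts we may assume equality in the hypothesis on $\mu$. Recall that $\log L\sim\log\gamma$.

(1) Fix $A>8C_1/\delta$ and put $\varepsilon=A/\gamma$. If $p\notin E_\varepsilon$, then $F'(p)$ contains a segment $\Delta$ of length $A/(4\gamma)$, and $N_{1/\gamma}(\Delta)\ge A/8$. By Propositions 4.1 and 3.2(1), all such points are settled with high probability.

For the remaining points take $(a,b)=(\eta/\gamma,k_0/n)$. By (10), we can fix $\eta\in(0,1)$ so small that eventually $\nu(p)\ge(\overline s+\delta/2)\log\gamma$ for all $p$. A maximal $c_0a$–separated subset of $E_\varepsilon$ has at most $\gamma^{\overline s+o(1)}$ points, by (3). By (15) and a union bound, they are all seen with high probability. Since $p\in F'(p)$, every point of $E_\varepsilon$ is then settled.

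(2) Take $(a,b)=(-\eta/\gamma,0)$, with $\eta\in(0,1)$ so small that eventually $\nu(p)\le(\underline s-\delta/2)\log\gamma$ for all $p$. Put $\varepsilon=c_0|a|$. Let $\Gamma$ be a maximal $\gamma^{-1}(\log\gamma)^2$–separated subset of $E_\varepsilon$. By (3), $\#\Gamma\ge\gamma^{\underline s-o(1)}$. So the number $U$ of unseen points of $\Gamma$ satisfies $\mathbb EU\to\infty$.

By (12), $\kappa(p,p')\le C/\log\gamma$ for distinct points of $\Gamma$. Hence (15) gives
$$\operatorname{Var}U\le\mathbb EU+(e^{C/\log\gamma}-1)(\mathbb EU)^2=o\big((\mathbb EU)^2\big).$$
With high probability some $p\in\Gamma$ is unseen. Since $F(p)\subseteq B(p,c_0|a|)$, Proposition 3.2(2) applies. ∎

**Example 4.5.** Let $G$ be the convex hull of a perfect subset $A$ of the unit circle, with $0\in\operatorname{Int}G$. The points of $A$ that lie on no edge are dense in $A$ and belong to every $E_\varepsilon$. Conversely, $E_\varepsilon$ lies within distance $\varepsilon$ of $A$. So $\underline s$ and $\overline s$ are the lower and upper Minkowski dimensions of $A$. Every coefficient in $(0,1]$ therefore occurs as a sharp threshold in the plane.

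**Example 4.6.** Let $G$ be the product of a $j$–dimensional polytope and a strictly convex body of dimension $d-j\ge2$. Then $f(\varepsilon)$ is of order $\varepsilon^{-j}$. The critical $\mu$ lies between the orders $L^{-j}$ and $L^{-j}\log L$.

## 5 Limit law for strictly convex growth

In this section $G$ is strictly convex, so that $F(p)=\{p\}$ for all $p$. We suppose that $\log L=o(n)$ and that, for a fixed $x\in\mathbb R$,
$$\mu=(d-1)(\log L+\log\log L)+x+o(1). \tag{16}$$
Then
$$(\gamma\mu)^me^{-\mu}\to\Lambda:=\Big(\frac{d^2-1}{|G|}\Big)^me^{-x}. \tag{17}$$

For linearly independent $u_0,\dots,u_m\in\mathbb R^d$, let $\omega(u_0,\dots,u_m)$ be the fraction of the unit sphere contained in the wedge $\mathbb Ru_0+\operatorname{pos}(u_1,\dots,u_m)$. Put $\omega=0$ for dependent vectors. Define
$$\alpha(G)=\frac1{m!}\int|\det(u_0,\dots,u_m)|\;\omega(u_0,\dots,u_m)\;S(du_0)\cdots S(du_m).$$

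We parametrize $\partial G$ by the bi–Lipschitz map $\psi(w)=w/\|w\|_G$, where $w\in\partial[-1,1]^d$ and $\|\cdot\|_G$ is the gauge of $G$. Each facet of the cube is identified with $[-1,1]^m$. Call $w$ *good* if it is interior to a facet and the gauge is differentiable at $w$. Almost every $w$ is good.

At a good point the derivative $A_w:\mathbb R^m\to\mathbb R^d$ of $\psi$ is injective. The subgradients of a convex function converge at every point of differentiability, so
$$\psi(w'')-\psi(w')=A_w(w''-w')+o(\|w''-w'\|)\qquad\text{as }w',w''\to w. \tag{18}$$
Let $\sigma_w$ be the image of $S/(2d)$ under $A_w^{\mathsf T}$. It satisfies the conditions of Section 1. Denote its zero cell by $Z_w$.

Fix $\eta\in(0,1)$ and put $h=2/\lceil2\gamma\mu/\eta\rceil\sim\eta/(\gamma\mu)$. Divide each facet into cubes of side $h$, and let $\Gamma$ be the image under $\psi$ of their centres. Choose $C_0$, independent of $\eta$, such that every point of $\partial G$ is within $c_0C_0h$ of $\Gamma$. We use the two choices
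$$(a,b)=(C_0h,\ k_0/n)\qquad\text{and}\qquad(a,b)=(-C_0h,\ 0). \tag{19}$$
Since $\mu/n\to0$, (10) gives in both cases
$$|\mu_*-\mu|\le C_2\eta+o(1), \tag{20}$$
with $C_2$ independent of $\eta$.

The next proposition says that, near an unseen point, the unseen set looks like a zero cell.

**Proposition 5.1.** *Make either choice in (19). Let $w$ be good, let $w_n\to w$, and put $p_z=\psi(w_n+hz)$. For every finite $T\subset\mathbb Z^m$ containing $0$,*
$$\exp\big(\mu_*-\nu(\{p_z:z\in T\})\big)\to\mathbb P(\eta T\subseteq Z_w).$$

**Proof.** By (11), up to $o(1)$ the difference $\nu(\{p_z:z\in T\})-\mu_*$ equals
$$\gamma M\ell^d\int_{[b,1]}\mathbb P\big(rp_0\in\Xi_a,\ rp_z\notin\Xi_a\text{ for some }z\in T\big)\,\rho(dr). \tag{21}$$

Call a modified crystal *full* if it contains all the points $rp_z$, and *partial* if it contains some but not all. By (1), the number of partial crystals is Poisson with mean $O(\gamma h)=O(1/\mu)$. Independently, there is no full crystal with probability $q_ae^{O(1/\mu)}$.

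The event in (21) requires that there be no full crystal. If there is at most one partial crystal, it then occurs exactly when there is one and it contains $rp_0$. Its probability is therefore
$$q_a\big(\xi_r+O(\mu^{-2})\big),$$
where $\xi_r$ is the mean number of partial crystals containing $rp_0$.

Put $I=\int\max_{z\in T}\langle A_wz,u\rangle\,S(du)$. By (1), (2) and (18),
$$|\{y\in\tau G:\ y+r(p_z-p_0)\notin\tau G\text{ for some }z\in T\}|=\tau^{m}rhI+o(h).$$
This is uniform in $r\in[0,1]$ and $\tau\in[0,2]$. Indeed, it is uniform when $\tau$ is bounded away from zero, and both the volume and the main term are $O(\tau^mh)$.

Take $\tau=r'+a$ and integrate against $\gamma\rho(dr')$. This gives $\xi_r=\gamma h\,(rI/d+o(1))$. Finally, $\gamma M\ell^dq_a\sim\mu$, $\gamma h\mu\to\eta$, and $\int_{[b,1]}r\,\rho(dr)\to1/2$. So (21) tends to $\eta I/(2d)$, and the claim follows from (4). ∎

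**Theorem 5.2.** *Assume (A-1)–(A-3). Let $G$ be strictly convex, let $\log L=o(n)$, and let $\mu$ satisfy (16). Then, for either estimator,*
$$\mathbb P(\widehat G=G)\longrightarrow\exp\left\{-\Big(\frac{d^2-1}{2d}\Big)^{d-1}\frac{\alpha(G)}{|G|^{d-1}}\;e^{-x}\right\}.$$

**Proof.** Let $P_n^+$ and $P_n^-$ be the probabilities that all points of $\Gamma$ are seen, for the first and second choice in (19). By Proposition 3.2,
$$P_n^+\le\mathbb P(\widehat G=G)\le P_n^-+o(1). \tag{22}$$

We treat the two choices together. Fix an integer $J$, and group the grid of each facet into cubic classes $D$ of $J^m$ points. Incomplete classes along the edges of the facets contain a fraction $O(Jh)$ of the points. Let $I_p$ indicate that $p$ is unseen, and put $U_D=\sum_{p\in D}I_p$.

In the first two steps constants may depend on $\eta$, but not on $J$. By (17) and (20), $\#\Gamma\,e^{-\mu_*}=O(1)$.

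*Step 1: the classes are nearly independent.* We sum $\operatorname{Cov}(I_p,I_{p'})$ over pairs in different classes, using (12) and (15). Write $t=\gamma\|p-p'\|$.

- If $t\ge\mu^2$, the covariance is $e^{-\nu(p)-\nu(p')}(e^{\kappa(p,p')}-1)\le Ce^{-2\mu_*}/\mu$. These pairs contribute $O(1/\mu)$.
- If $1\le t<\mu^2$, the covariance is at most $e^{-\nu(\{p,p'\})}\le Ce^{-\mu_*-c\mu}$. Each $p$ has $O(\mu^{3m})$ such partners, so these pairs contribute $o(1)$.
- If $t<1$, the covariance is at most $Ce^{-\mu_*}e^{-c\|p-p'\|/h}$. If $p$ is $j$ grid steps from the boundary of its class, the sum over $p'$ is at most $Ce^{-\mu_*}e^{-cj}$, since $\psi$ is bi–Lipschitz. These pairs contribute $O(1/J)+o(1)$.

The probabilities $\mathbb P(U_D>0)$ tend uniformly to zero and have a bounded sum. Proposition 1.1 therefore gives
$$P_n^\pm=\exp\Big(-\sum_D\mathbb P(U_D>0)\Big)+O(1/J)+o(1). \tag{23}$$

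*Step 2: the contribution of one class.* We have $\mathbb P(U_D>0)=\sum_{p\in D}\mathbb E[I_p/U_D]$, with $0/0=0$. Each ratio $I_p/U_D$ is a fixed linear combination of products of indicators that include $I_p$. So (15) and Proposition 5.1 apply. If $D$ is the class whose cube contains a given good point $w$, then
$$e^{\mu_*}\,\mathbb P(U_D>0)\to\sum_{z\in D_0}\mathbb E\frac1{\#(Z_w\cap\eta(D_0-z))}=:(\eta J)^mH_{\eta,J}(w),$$
where $D_0=\{1,\dots,J\}^m$.

The left side is eventually at most $2J^m$, uniformly in $D$. A complete class occupies parameter volume $(Jh)^m$. By dominated convergence and (17),
$$\sum_D\mathbb P(U_D>0)=\Lambda e^{\mu-\mu_*}\int H_{\eta,J}(w)\,dw+o(1).$$
Since $Z_w$ is bounded, $H_{\eta,J}(w)\to H_\eta(\sigma_w)$ as $J\to\infty$, and $H_{\eta,J}\le\eta^{-m}$. Let $n\to\infty$ and then $J\to\infty$ in (23). By (20), every limit point of $P_n^+$ or $P_n^-$ lies between the two numbers
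$$\exp\Big(-\Lambda e^{\pm C_2\eta}\int H_\eta(\sigma_w)\,dw\Big).$$
Now let $\eta\downarrow0$. Proposition 1.2 and (22) give
$$\mathbb P(\widehat G=G)\to\exp\Big(-\Lambda\int H(\sigma_w)\,dw\Big).$$

*Step 3: the constant.* Let $u_0$ be the outer normal at $\psi(w)$, and let $j(w)$ be the Jacobian of $\psi$. The range of $A_w$ is $u_0^\perp$, so
$$|\det(A_w^{\mathsf T}u_1,\dots,A_w^{\mathsf T}u_m)|=j(w)\,|\det(u_0,u_1,\dots,u_m)|.$$
Also, $A_w^{\mathsf T}e'\in\operatorname{pos}(A_w^{\mathsf T}u_1,\dots,A_w^{\mathsf T}u_m)$ if and only if $e'\in\mathbb Ru_0+\operatorname{pos}(u_1,\dots,u_m)$.

Apply (5) with $e=A_w^{\mathsf T}e'$, and average over $e'$ in the unit sphere. The area formula turns integration against $j(w)\,dw$ into integration against $S(du_0)$. Hence
$$\int H(\sigma_w)\,dw=(2d)^{-m}\alpha(G).$$
Together with (17), this proves the theorem. ∎

The projection body $\Pi G$ has support function $\frac12\int|\langle\cdot,u\rangle|\,S(du)$. Its volume is $\frac1{d!}\int|\det(u_0,\dots,u_m)|\,dS^d$ (see [18, Section 5.3]).

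**Corollary 5.3.** *In Theorem 5.2, suppose that $G$ is centrally symmetric or that $d=2$. Then $\alpha(G)=d\,2^{1-d}|\Pi G|$. In the plane, the limit equals*
$$\exp\Big\{-\frac34\,\frac{|G-G|}{|G|}\,e^{-x}\Big\}.$$
*This is at most $\exp(-3e^{-x})$, with equality exactly when $G$ is centrally symmetric.*

**Proof.** The $2^m$ wedges obtained by changing the signs of $u_1,\dots,u_m$ tile $\mathbb R^d$. So if $S$ is even, $\omega$ may be replaced by $2^{-m}$. If $d=2$, each wedge is a half–plane, and $\Pi G$ is a rotation of $G-G$. The last assertion is the Brunn–Minkowski inequality with its equality case. ∎

**Remark 5.4.** For $d\ge3$, Petty's conjecture states that ellipsoids minimize $|\Pi G|/|G|^{d-1}$. Proofs have been announced for $d=3$ by Chen, Feng, Li, Xi and Xu (see the account in [11]), and for $d\ge4$ in [15]. Granting these results, ellipsoids have the largest limiting probability of exact recovery among centrally symmetric strictly convex bodies. No other statement in this paper depends on them.

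## References

1. D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.
2. G. Aletti, E. G. Bongiorno, V. Capasso, Statistical aspects of birth–and–growth stochastic processes. arXiv:0803.2679.
3. G. Aletti, E. G. Bongiorno, V. Capasso, A set–valued framework for birth–and–growth process. arXiv:0805.3912.
4. P. Calka, J. Michel, K. Paroux, Refined convergence for the Boolean model. *Adv. Appl. Probab.* 41 (2009), 940–957.
5. S. N. Chiu, Limit theorems for the time of completion of Johnson–Mehl tessellations. *Adv. Appl. Probab.* 27 (1995), 889–910.
6. J. D. Esary, F. Proschan, D. W. Walkup, Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967), 1466–1474.
7. P. Hall, Distribution of size, structure and number of vacant regions in a high–intensity mosaic. *Z. Wahrsch. Verw. Gebiete* 70 (1985), 237–261.
8. S. Janson, Random coverings in several dimensions. *Acta Math.* 156 (1986), 83–118.
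9. G. Last, M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2018.
10. A. Marynych, I. Molchanov, Facial structure of strongly convex sets generated by random samples. arXiv:2102.10009.
11. F. Mielke-Sulz, The Petty conjecture for convex bodies of revolution. arXiv:2609.13517.
12. I. Molchanov, A limit theorem for scaled vacancies of the Boolean model. *Stochastics Stochastics Rep.* 58 (1996), 45–65.
13. I. Molchanov, *Statistics of the Boolean Model for Practitioners and Mathematicians*. Wiley, 1997.
14. C. M. Newman, Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74 (1980), 119–128.
15. OpenAI, Petty's projection–volume conjecture in dimensions at least four. Preprint, 2026, github.com/openai/math.
16. M. D. Penrose, F. Higgs, Random coverage from within with variable radii, and Johnson–Mehl cover times. arXiv:2405.17687.
17. J. Pickands III, Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145 (1969), 51–73.
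18. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
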